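# Telescopes, General Binding Functions and the Variable Convention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Urban and Kaliszyk showed that alpha-equated terms with general binders have the expected support and a strong induction principle. Their result restricts binding clauses and binding functions in ways that exclude, for example, telescopes. We drop these restrictions for well-founded, possibly infinitely branching terms. Scopes may overlap, and binding functions may return bound atoms and use arbitrary equivariant operations on lists. For every such specification we construct alpha-equated terms and determine their support. We prove that strong induction, with bound variables assumed fresh and distinctly named, holds if and only if renaming bound variables apart preserves the binding structure. In that case we also obtain a recursion principle. The condition holds whenever the list operations do not compare names, in particular for telescopes. For finite specifications built from union, intersection and difference it is decidable, whereas the validity of strong induction without the distinctness assumption is undecidable.

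## 1 Introduction

Nominal Isabelle lets its user describe a calculus by a grammar with binding clauses, for instance

$$\mathit{trm} ::= \dots \mid \mathit{Let}\;\; p{::}\mathit{pat}\;\; \mathit{trm}\;\; t{::}\mathit{trm}\qquad \textbf{binds}\ bn(p)\ \textbf{in}\ t$$

where the binding function $bn$ collects the names in a pattern. The main result of Urban and Kaliszyk [12] is that such a description yields a type of alpha-equated terms with three properties. The constructors and binding functions are defined on it, the support of a term is its set of free atoms, and in a structural induction the bound atoms may be assumed fresh.

However, this result needs several restrictions. A binding function may not return an atom that is already bound, and it must be built from empty lists, singletons and concatenation, or their analogues for sets. An argument may be the body of only one clause and may be read by only one binding function. The first restriction excludes telescopes, as in $\Pi(x_1{:}A_1,\dots,x_n{:}A_n).\,t$, where $x_i$ is bound in the later $A_j$ and in $t$. We would like to write

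$$
\begin{array}{ll}
\mathit{trm} ::= \mathit{Var}\ \mathit{name} \mid \mathit{Pi}\;\; \Delta{::}\mathit{tele}\;\; t{::}\mathit{trm} & \textbf{binds (shadow)}\ bn(\Delta)\ \textbf{in}\ t\\
\mathit{tele} ::= \mathit{Nil} \mid \mathit{Cons}\;\; x{::}\mathit{name}\;\; A{::}\mathit{trm}\;\; \Delta{::}\mathit{tele} & \textbf{binds}\ x\ \textbf{in}\ \Delta\\[1mm]
bn(\mathit{Nil})=[\,] \qquad bn(\mathit{Cons}\ x\ A\ \Delta)=bn(\Delta)\,@\,x
\end{array}\tag{1.1}
$$

where **shadow** says that the first of several equal names in a list hides the others. Telescopes are recorded as a limitation in [12], which also asks whether richer binding functions can be admitted. The later framework of map-restricted bounded natural functors [1, 3] adds nested and infinitary types, but there a constructor binds only atoms stored in its own, non-recursive layer.

The obstacle in (1.1) is that $x$ is bound in $\Delta$ and is also returned by $bn$. If $x$ could be renamed, $bn$ would not be a function on alpha-equated terms. We follow an idea from the Ott-tool [8] and allow a variable to be renamed only once no binding function returns it any longer.

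Richer binding functions raise a different problem. Let $T_1$ and $T_2$ be first-order types, and compare

$$
\mathit{Gen}_1\ T_1\ T_2\quad \textbf{binds}\ T_2-T_1\ \textbf{in}\ T_2
\qquad\qquad
\mathit{Gen}_2\ T_1\ T_2\quad \textbf{binds}\ T_2\cap T_1\ \textbf{in}\ T_2. \tag{1.2}
$$

The first constructor generalises the variables of $T_2$ that do not occur in $T_1$, as in algorithm W. Its bound variables can be renamed to fresh ones. In $\mathit{Gen}_2\ a\ a$, by contrast, the second $a$ ceases to be bound when it is renamed. So the variable convention fails for some specifications, and we need to find out for which.

**Contributions:** For every specification in the language of Section 3, alpha-equivalence is a congruence, the binding functions lift, and the support of a term consists of its free atoms and the atoms its binding functions return (Theorem 4.3). Our main result is that strong induction with fresh and distinctly named bound variables holds exactly for the specifications we call *stable* (Theorem 5.3). These also have a recursion principle (Theorem 5.5). A syntactic condition, met by (1.1) and by all specifications in the style of Ott, implies stability (Theorem 6.1). For finite Boolean specifications stability is decidable, but the validity of the induction principle in the form given in [12] is not (Theorems 6.2 and 6.3). Finally, for specifications without type parameters, our alpha-equivalence agrees with that of [12] in list mode, and the support and induction theorems for its other two modes follow by taking quotients (Section 7).

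## 2 A Short Review of Permutations and Support

Fix an infinite regular cardinal $\kappa$ and call a set *small* if it has fewer than $\kappa$ elements. A *list* is a sequence indexed by a small ordinal. The setting of [12] is $\kappa=\omega$, where small means finite. Larger cardinals allow infinite branching, as in [1].

We use one set $\mathbb A$ of $\kappa$ atoms. A *permutation* is a bijection of $\mathbb A$ that moves only a small set of atoms. It *fixes* a set if it fixes each element. Given a permutation action, a small set $F\subseteq\mathbb A$ *supports* $x$ if $\pi\cdot x=x$ for every $\pi$ that fixes $F$. We write $\mathit{supp}\,x$ for the least such set, when there is one. For $\kappa=\omega$ and finitely supported $x$, this is the support used in [12]. A function is *equivariant* if it commutes with all permutations.

We need three standard facts.

- **(P1)** Every bijection between small sets $A,B\subseteq\mathbb A$ extends to a permutation.
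- **(P2)** Two permutations that agree on a support of $x$ agree on $x$.
- **(P3)** If $F$ supports a small set $S\subseteq\mathbb A$, then $S\subseteq F$.

For (P1), choose a small $N\supseteq A\cup B$ with $|N-A|=|N-B|$ and extend the bijection to $N$. For (P2), compose one permutation with the inverse of the other. For (P3), swap a supposed element of $S-F$ with an atom outside $S\cup F$.

## 3 Specifying Bindings without Restrictions

A *signature* consists of a set of types, one of which is $\mathit{name}$, and a set of constructors. Each constructor has a list of argument types and a result type other than $\mathit{name}$. The *raw terms* are the well-founded terms over the signature, with the atoms as terms of type $\mathit{name}$.

An *occurrence* of $t$ is a position $o$ that holds an atom. This atom $t(o)$ is its *name*. By regularity of $\kappa$, the occurrences form a list when read from left to right. We regard the occurrences of the arguments of $C\,\vec t$ as occurrences of $C\,\vec t$. The *shape* of a term is obtained by erasing its atoms.

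Our binding functions return lists of occurrences. They are built from *selectors*. A selector is any function that receives a list of lists of occurrences, together with the relation "has the same name" on their entries, and returns a list made of such entries. It is *oblivious* if it ignores the relation.

Examples of oblivious selectors are the empty list $[\,]$, concatenation $@$, and the union $\cup$, which lists the entries of its arguments once each from left to right. Two selectors that are not oblivious are the *filters*: $l\cap l'$ keeps the entries of $l$ whose name appears in $l'$, and $l-l'$ keeps the others.

Every equivariant operation on lists of atoms is computed by a selector. Indeed, its output atoms occur in its input by (P3), and inputs with the same lengths and pattern of equalities differ by a permutation by (P1). So we can replace each output atom by the first input entry of that name.

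**Definition 3.1 (Specifications).** A *specification* consists of a signature, a set of binding functions for each type, and equations and clauses for each constructor $C$. The *expressions* of $C$ are

$$e ::= fa(i)\mid bn(i)\mid \varphi(e_1,e_2,\dots)$$

where $i$ is an argument of $C$, $bn$ is a binding function for the type of $i$, and $\varphi$ is a selector. For each binding function of its result type, $C$ has one *equation*, whose right-hand side is an expression. It also has a set of *clauses*, each of one of the forms

$$\textbf{binds}\ e\ \textbf{in}\ d\qquad\qquad \textbf{binds (shadow)}\ e\ \textbf{in}\ d.$$

We call the expression $e$ the *binder* and the expression $d$ the *body*. Clauses of the first form are *ordinary*.

The label of an argument $i$ abbreviates $fa(i)$, the list of its free occurrences. This explains the notation in (1.1) and (1.2). There are no side conditions.

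## 4 Alpha-Equivalence and Support

We first work out which occurrences of a raw term belong together. The *analysis* of $t$ consists of a family of disjoint non-empty sets of occurrences, called the *variables* of $t$, and a list $bn(t)$ of occurrences for each binding function of the type of $t$. An occurrence is *free* if it lies in no variable, and $fa(t)$ lists the free occurrences from left to right.

The analysis is defined by recursion. An atom has no variables, and its type has no binding functions. For $t=C\,\vec t$ we evaluate the expressions of $C$, reading $fa(i)$ as $fa(t_i)$ and $bn(i)$ as $bn(t_i)$. The equations give the lists $bn(t)$. The clauses give sets of occurrences, called *links*:

- An ordinary clause gives, for each name $a$ appearing in $e$, the set of all entries of $e$ and $d$ named $a$.
- A shadow clause gives the singleton of each entry of $e$. For each name $a$ appearing in $e$, it also gives the set consisting of the first entry of $e$ named $a$ and all entries of $d$ named $a$.

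The variables of $t$ are obtained from these links and the variables of the $t_i$ by merging sets that are connected through overlaps.

A variable is *exported* if it meets some $bn(t)$, and *closed* otherwise. An occurrence is *visible* if it lies in no closed variable. We write $\mathit{vis}(t)$ for the set of names of visible occurrences.

**Lemma 4.1.**

1. All members of a variable have the same name.
2. The terms $t$ and $\pi\cdot t$ have the same analysis.
3. In $t=C\,\vec t$, every entry in the value of an expression is visible in its argument $t_i$. Every closed variable of $t_i$ is a closed variable of $t$.

*Proof.* Parts 1 and 2 follow by induction, since a link has only one name and the construction uses names only through equality. The entries of $fa(t_i)$ and $bn(t_i)$ are visible by definition, and selectors introduce no new entries. Hence a closed variable of $t_i$ meets no link and no $bn(t)$. ∎

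**Definition 4.2 (Alpha-Equivalence).** We write $t\approx u$ if $t$ and $u$ have the same shape, the same analysis, and the same name at every visible occurrence.

For example, number the five occurrences in $\Pi(x{:}x,\ x{:}x).\,x$ from left to right. Under (1.1), the telescope has the exported variables $\{1,4\}$ and $\{3\}$. The whole term has the closed variables $\{1,4\}$ and $\{3,5\}$, and it is alpha-equivalent to $\Pi(y{:}x,\ z{:}y).\,z$.

**Theorem 4.3 (Support).** For every specification, $\approx$ is an equivariant congruence. The lists of names in $fa(t)$ and $bn(t)$ depend only on the class $x$ of $t$. Writing $fa^\alpha x$ and $bn^\alpha x$ for their sets of entries, we have

$$\mathit{supp}\,x\;=\;\mathit{vis}(t)\;=\;fa^\alpha x\;\cup\;\bigcup_{bn} bn^\alpha x .$$

*Proof.* The relation is an equivalence by definition and is equivariant by Lemma 4.1(2). Suppose $t_i\approx u_i$ for all $i$. By Lemma 4.1(3) and induction on expressions, each expression has the same value, with the same names, in $C\,\vec t$ and $C\,\vec u$. These terms therefore have the same links and the same analysis. Their visible occurrences are visible in the arguments, so they carry the same names. Thus $\approx$ is a congruence.

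The lists $fa(t)$ and $bn(t)$ consist of visible occurrences, which gives the second claim. Each exported variable shares its name with an entry of some $bn(t)$, which gives the right-hand equation.

If $\pi$ fixes $\mathit{vis}(t)$, then $\pi\cdot t\approx t$ by Lemma 4.1(2). So $\mathit{vis}(t)$ supports $x$. Conversely, $\mathit{vis}$ is an equivariant function of $x$. Every support of $x$ therefore supports $\mathit{vis}(t)$, and contains it by (P3). ∎

For a type without binding functions, such as $\mathit{trm}$ in (1.1), this is the familiar equation $\mathit{supp}\,x=fa^\alpha x$. In general the extra atoms cannot be omitted: by (P3) they belong to every support as soon as $bn^\alpha$ is well defined and equivariant.

Call a closed variable of $C\,\vec t$ *new* if it is not a closed variable of an argument. Its members are visible in the arguments. So the new variables and their names depend only on the classes $\vec x$ of $\vec t$. We write $B_C(\vec x)$ for the set of these names, the atoms bound at the root. The function $B_C$ is equivariant. An occurrence is visible in an argument exactly when it is visible in $C\,\vec t$ or lies in a new variable, so

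$$\bigcup_i \mathit{supp}\,x_i=\mathit{supp}(C\,\vec x)\cup B_C(\vec x). \tag{4.1}$$

## 5 Strong Induction and Recursion Principles

From now on $x,y$ range over alpha-equated terms and $F,G$ over small sets of atoms. The arguments $\vec x$ of $C$ *avoid* $F$ if different new variables have different names and $B_C(\vec x)$ is disjoint from $F\cup \mathit{supp}(C\,\vec x)$. The *full* strong induction principle says that the rule

$$
\frac{\forall C\,\vec x\,F.\quad \vec x \text{ avoids } F\ \wedge\ (\forall i\,G.\ P(G,x_i))\ \Rightarrow\ P(F,C\,\vec x)}{\forall F\,x.\ P(F,x)} \tag{5.1}
$$

is valid for every predicate $P$, where $P$ is taken to be true on names.

The *plain* principle has the assumption $B_C(\vec x)\cap F=\varnothing$ in place of "$\vec x$ avoids $F$". It follows from the full one, and it is the form used in [12]. There the parameter is any finitely supported context $c$. That version is obtained by letting $P(F,x)$ assert the desired property for all $c$ supported by $F$.

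A raw term is *clean* if the name of each closed variable occurs nowhere outside that variable. A *separation* $t^\sharp$ of $t$ is obtained by giving the closed variables of $t$ pairwise different names that do not occur in $t$.

**Definition 5.1 (Stability).** A specification is *stable* if $t\approx t^\sharp$ for every raw term $t$ and every separation $t^\sharp$.

In (1.2), $\mathit{Gen}_1$ is stable and $\mathit{Gen}_2$ is not. To relate stability to induction we need two facts about clean terms.

**Lemma 5.2.**

1. Let $t\approx u$ with $u$ clean. Let $t'$ arise from $t$ by giving its closed variables pairwise different names outside $\mathit{vis}(t)$. Then $t'=\pi\cdot u$ for some $\pi$ that fixes $\mathit{vis}(t)$.
2. If $\vec x$ avoids $\varnothing$ and each $x_i$ has a clean representative, then there are representatives $t_i$ of the $x_i$ for which $C\,\vec t$ is clean.

*Proof.* For part 1, send the name of each closed variable in $u$ to its name in $t'$, and each atom of $\mathit{vis}(t)$ to itself. This is a bijection between small sets, so (P1) applies.

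For part 2, let $S=\bigcup_j\mathit{supp}\,x_j$. By (P1), the names of the closed variables in a clean representative of $x_i$ can be moved outside any small set by a permutation that fixes $\mathit{supp}\,x_i$. The result is again a clean representative. Choose the $t_i$ successively so that these names lie outside $S$ and do not occur in any earlier $t_j$. Then the name of a closed variable of $t_i$ occurs nowhere else in $C\,\vec t$.

A new variable has its name in $S$. Any other occurrence of that name would therefore be visible in $C\,\vec t$ or lie in another new variable. Both are excluded because $\vec x$ avoids $\varnothing$. ∎

**Theorem 5.3 (Characterisation of Strong Induction).** For every specification the following are equivalent.

1. The specification is stable.
2. For every $F$, every alpha-equated term that is not a name has the form $C\,\vec x$ with $\vec x$ avoiding $F$.
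3. The full strong induction principle holds.
4. Every alpha-equated term has a clean representative.

*Proof.* $1\Rightarrow2$. Take a representative $t$ and a separation $t^\sharp=C\,\vec u$ whose new names lie outside $F$. By stability, $t^\sharp$ represents the same term and has the same closed variables as $t$. Their names are pairwise different and lie outside $F\cup\mathit{vis}(t)$. By Theorem 4.3, the classes of $\vec u$ avoid $F$.

$2\Rightarrow3$. Assume the premise of (5.1) and prove $\forall F.\,P(F,x)$ by induction on the shape of $x$. Given $F$, write $x=C\,\vec x$ with $\vec x$ avoiding $F$. The induction hypothesis applies to each $x_i$, and the premise gives $P(F,x)$.

$3\Rightarrow4$. Let $P(F,x)$ say that $x$ has a clean representative. Lemma 5.2(2) gives the premise of (5.1).

$4\Rightarrow1$. Given $t$, choose a clean $u\approx t$. By Lemma 5.2(1), $t^\sharp=\pi\cdot u$ for some $\pi$ that fixes $\mathit{vis}(u)$. Hence $t^\sharp\approx u\approx t$. ∎

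Terms with different head constructors have different shapes, so they are different. For equal constructors, a single permutation accounts for all clauses at once, however their scopes overlap.

**Theorem 5.4 (Quasi-Injectivity).** Let the specification be stable, and let the arguments $\vec x$ and $\vec y$ of $C$ both avoid $F$. Then $C\,\vec x=C\,\vec y$ if and only if $\vec y=\pi\cdot\vec x$ for some $\pi$ that fixes $F\cup\mathit{supp}(C\,\vec x)$.

*Proof.* Given such a $\pi$, we have $C\,\vec y=\pi\cdot C\,\vec x=C\,\vec x$.

Conversely, Theorem 5.3 and Lemma 5.2(2) give clean terms $C\,\vec t\approx C\,\vec u$ whose arguments represent $\vec x$ and $\vec y$. By Lemma 5.2(1), some $\rho$ that fixes $\mathit{supp}(C\,\vec x)$ maps the first to the second. So $\rho\cdot\vec x=\vec y$, and $\rho$ maps $B_C(\vec x)$ onto $B_C(\vec y)$. Both of these sets are disjoint from $F\cup\mathit{supp}(C\,\vec x)$. By (P1), some $\pi$ fixes the latter set and agrees with $\rho$ on $B_C(\vec x)$. By (4.1) and (P2), $\pi\cdot\vec x=\vec y$. ∎

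With this we can extend Pitts's alpha-structural recursion [7]. Suppose each type $\tau$ is assigned a set $Y_\tau$ with a permutation action, where $Y_{\mathit{name}}=\mathbb A$. Suppose each constructor $C$ is assigned a function $g_C(\vec x,\vec z)$ of the arguments $\vec x$ and of values $\vec z$ in the corresponding sets $Y_\tau$. Its result lies in the set assigned to the result type of $C$.

**Theorem 5.5 (Recursion).** Let the specification be stable, and let each $g_C$ commute with the permutations that fix $F$. Let $R$ be a relation between terms of each type $\tau$ and $Y_\tau$, equal to the identity on names. Assume that whenever $\vec x$ avoids $F$ and $R(x_i,z_i)$ holds for all $i$, the value $z=g_C(\vec x,\vec z)$ satisfies $R(C\,\vec x,z)$ and is supported by $F\cup\mathit{supp}(C\,\vec x)$.

Then there is exactly one family of functions $h$ that is the identity on names and satisfies

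$$h(C\,\vec x)=g_C(\vec x,h\,\vec x)\qquad\text{whenever $\vec x$ avoids $F$.}$$

It commutes with the permutations that fix $F$. Conversely, if a family with these properties exists, then its graph is a suitable $R$.

*Proof.* We define $h$ by recursion on shapes, maintaining $R(x,h\,x)$ and the commutation property. By Theorem 5.3, write $x=C\,\vec x$ with $\vec x$ avoiding $F$. The equation forces $h\,x=g_C(\vec x,h\,\vec x)$, which proves uniqueness. If $\vec y$ is another choice, take $\pi$ from Theorem 5.4. Then

$$g_C(\vec y,h\,\vec y)=\pi\cdot g_C(\vec x,h\,\vec x)=g_C(\vec x,h\,\vec x),$$

first by commutation and then by the support assumption. So $h\,x$ is well defined, and $R(x,h\,x)$ holds by assumption. If $\rho$ fixes $F$, then $\rho\cdot\vec x$ also avoids $F$, which gives $h(\rho\cdot x)=\rho\cdot h\,x$.

For the converse, commutation implies that $F\cup\mathit{supp}\,x$ supports $h\,x$. ∎

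## 6 Establishing Stability

Stability is a statement about all terms. We first give a sufficient condition that can be read off a specification, and then a decision procedure for Boolean specifications.

Call a specification *guarded* if every subexpression $\varphi(e_1,e_2,\dots)$ in the equations and clauses of each constructor $C$ satisfies one of the following:

- **(G1)** $\varphi$ is oblivious;
- **(G2)** $C$ has a clause **binds** $e_1@\,e_2@\cdots$ **in** $d$, for some $d$;
- **(G3)** $\varphi$ is a filter and $C$ has the clause **binds** $e_2$ **in** $e_1$.

Condition (G1) covers (1.1). It also covers every specification whose expressions use only the operations of Ott, namely the empty set, singletons, unions and calls of binding functions. Condition (G3) covers hiding, as in a constructor $\mathit{Hide}\ x\ p$ with the equation $bn=bn(p)-x$ and the clause **binds** $x$ **in** $bn(p)$.

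**Theorem 6.1.** Every guarded specification is stable.

*Proof.* Let $t$ and $u$ have the same shape, and assume:

- (a) occurrences with the same name in $u$ have the same name in $t$;
- (b) the members of each variable of $t$ have the same name in $u$.

A separation $u=t^\sharp$ satisfies both. So it suffices to show, by induction on the shape, that $t$ and $u$ have the same analysis.

Each variable of an argument is contained in a variable of $t$. Hence (a) and (b) pass to the arguments, which therefore have the same analyses. By (a) and (b), the following holds for the values in $t$ of any ordinary clause:

$(*)$ An entry of the binder and an entry of the binder or body have the same name in $t$ exactly when they have the same name in $u$.

By induction on the subexpressions of the equations and clauses, each has the same value in $t$ and $u$. For (G1) this is immediate. For (G2), $(*)$ shows that the selector receives the same relation. For (G3), $(*)$ shows that the filter keeps the same entries.

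By $(*)$ again, every ordinary clause gives the same links in $t$ and $u$.

Now consider a shadow clause with binder $e$ and body $d$. Its singleton links agree. Let $o$ be the first entry of $e$ with a given name $a$ in $t$, and let $L$ be its link in $t$. By (a), $o$ is also the first entry with its name in $u$. By (a) and (b), its link in $u$ is $L$. Let $o'$ be an entry of $e$ with $t(o')=a$ and $u(o')\neq u(o)$. An entry of $d$ named $u(o')$ in $u$ would lie in $L$ by (a), and so be named $u(o)$ by (b). There is thus no such entry, and $o'$ contributes only its singleton.

All links agree, and hence so do the analyses. ∎

Guardedness is not necessary, as $\mathit{Gen}_1$ shows. A different condition is suggested in [12]: the free atoms of a term should be the union of those returned by $bn$ and those left over by $bn$. Under our semantics this is neither necessary nor sufficient for strong induction. Telescopes violate it, since their $bn$ returns atoms that are not free. On the other hand, a pattern $P\ x\ y$ with $bn=x\cap y$ satisfies it. If this pattern is used as a binder, the first occurrence in $P\ a\ a$ is bound and the second is free. In every alpha-equivalent term the bound occurrence is still named $a$.

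Call a specification *Boolean* if its only selectors are $[\,]$, $\cup$, $\cap$ and $-$. Call it *finite* if it has finitely many types, constructors, binding functions and clauses, and all arities and expressions are finite.

**Theorem 6.2.** It is decidable whether a finite Boolean specification is stable, and hence whether it satisfies the full strong induction principle.

*Proof.* We use the theorem that validity of a monadic second-order (MSO) sentence on the finite trees over a finite ranked alphabet is decidable [10]. Well-typed shapes are MSO-definable. All values of Boolean expressions are ordered from left to right without repetition, so we treat them as sets.

Let $t$ have shape $s$, and let $U$ be the set of occurrences of one atom. For each subexpression $e$ of a constructor $C$, let $Q_e$ be the set of $C$-nodes at which the value of $e$ meets $U$. The *state* of $o\in U$ at an ancestor $p$ records which of $fa$ and the binding functions contain $o$ at $p$. At the leaf $o$ itself, only $fa$ does.

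Suppose we know the constructor at $p$, the child of $p$ above $o$, the state of $o$ at that child, and which sets $Q_e$ contain $p$. Then we can tell which expressions contain $o$ at $p$. This is clear for $fa(i)$, $bn(i)$, $[\,]$ and $\cup$. For the filters,

$$o\in e\cap e' \iff o\in e\ \wedge\ p\in Q_{e'},\qquad o\in e-e'\iff o\in e\ \wedge\ p\notin Q_{e'}.$$

A clause of either form puts $o$ into a link exactly when $o\in e$, or $o\in d$ and $p\in Q_e$. So we can also tell the state of $o$ at $p$.

There are finitely many states. Quantifying over their assignment to the path from $o$ to $p$ gives an MSO formula $\mathit{In}_e(o,p,\vec Q)$ for membership in $e$ at $p$. By induction on the height of $p$, and then on $e$, the family $\vec Q$ is the unique solution of

$$p\in Q_e\iff\exists o\in U.\ \mathit{In}_e(o,p,\vec Q).$$

Consequently the intersections of all values with $U$ are MSO-definable from $s$ and $U$ alone. So are the links inside $U$ at each node, since "first" means leftmost. So are the variables inside $U$, which are the connected components of these links, and so is the property of being closed. Write $A(s,U)$ for the variables inside $U$ together with the sets $bn(t)\cap U$.

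The analysis of a term is determined by the $A(s,U)$ for its atoms, and every pair $(s,U)$ arises from some term. Separation splits each $U$ into its closed variables and the set $W$ of its visible occurrences. Hence the specification is stable exactly when, for all $s$ and $U$:

- for each closed variable $X$ of $A(s,U)$, the only variable of $A(s,X)$ is $X$, and all its $bn$-sets are empty;
- $A(s,W)$ consists of the exported variables and the $bn$-sets of $A(s,U)$.

This is an MSO sentence that can be computed from the specification. ∎

One might expect a similar test for the plain principle, since it asks for less. None exists.

**Theorem 6.3.** It is undecidable whether a finite Boolean specification satisfies the plain strong induction principle.

*Proof.* The plain principle holds exactly when, for every $F$, every term that is not a name has the form $C\,\vec x$ with $B_C(\vec x)\cap F=\varnothing$. One direction is the induction on shapes from Theorem 5.3. For the other, take this property as $P$.

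A two-counter machine is a finite graph whose edges are labelled with increments, decrements and zero tests. It is undecidable whether such a machine has a non-empty run from its initial to its final vertex that starts and ends with both counters zero [5]. We encode runs as is done for class automata [2].

Let $\Sigma$ be the set of edges, and consider words $(\sigma_1,a_1)\cdots(\sigma_n,a_n)$ over $\Sigma\times\mathbb A$. An atom occurring in such a word is *good* if $\sigma_1\cdots\sigma_n$ is a path from the initial to the final vertex and the positions of the atom are either

- a single zero test, or
- an increment and a later decrement of one counter, with no zero test of that counter between them.

Otherwise it is *bad*. The machine has a run of the required kind exactly when some non-empty word has no bad atom. Given a run, match each decrement with the latest unmatched increment of its counter. Given such a word, the value of a counter at any point is the number of its pairs that span that point.

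Goodness is recognised by a deterministic finite automaton over $\Sigma\times\{0,1\}$, where $1$ marks the positions of the atom. Let $\delta$ be its transition function and $q_0$ its initial state. We may assume that no transition enters $q_0$.

Our specification has a type $\mathit{word}_r$ for each state $r$, holding the words whose unmarked version leads to $r$. The empty word is a constant of type $\mathit{word}_{q_0}$. A constructor $\mathit{Snoc}_{r,\sigma}\ w\ x$ extends $w$ of type $\mathit{word}_r$ by $(\sigma,x)$. These constructors have no clauses.

Each word type has a binding function $bn_q$ for each state $q$. It returns $[\,]$ on the empty word, and its equation for $\mathit{Snoc}_{r,\sigma}$ is

$$\bigcup_{\delta(p,\sigma,0)=q}\big(bn_p(w)-x\big)\ \cup\bigcup_{\delta(p,\sigma,1)=q}\big(x\cap bn_p(w)\big)\ \cup\ e,$$

where $e$ is $x-w$ if $\delta(r,\sigma,1)=q$, and $[\,]$ otherwise. By induction, the names in $bn_q(w)$ are the atoms of $w$ whose marking leads to $q$. Let $\mathit{bad}(w)$ be the union of the $bn_q(w)$ over the rejecting states.

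Finally, add a type without binding functions. For each $r\ne q_0$ it has a constructor taking two names and a word of type $\mathit{word}_r$:

$$\mathit{Top}_r\ x\ y\ w\qquad \textbf{binds}\ w\ \textbf{in}\ [\,],\qquad \textbf{binds}\ x\cap(y\cup \mathit{bad}(w))\ \textbf{in}\ [\,].$$

Suppose a non-empty $w$ has no bad atom. Every term alpha-equivalent to $\mathit{Top}_r\ a\ a\ w$ has the form $\mathit{Top}_r\ b\ a\ w'$, with its first occurrence bound. The word $w'$ has the same pattern of equalities as $w$, so it has no bad atom either. Hence $b=a$, and the plain principle fails for $F=\{a\}$.

Suppose every non-empty word has a bad atom. Given $\mathit{Top}_r\ x\ y\ w$ and $F$, rename the atoms of $w$ injectively to atoms outside $F\cup\{x,y\}$. If $x$ was bound, replace it by a bad atom of the renamed word. The result is alpha-equivalent to the given term and binds no atom of $F$. The word constructors bind nothing, so the plain principle holds.

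Thus the plain principle holds exactly when the machine has no run of the required kind. ∎

## 7 Recovering the Three Binding Modes

We now compare our construction with that of [12], beginning with list mode. We take $\kappa=\omega$ and assume that all argument types, including lists of names, are declared in the specification. The restrictions of [12] then read as follows.

- **(R1)** All clauses are ordinary. Binders concatenate name arguments and terms $bn(i)$, and bodies concatenate arguments.
- **(R2)** An argument lies in at most one body. An argument used in binders is always read by the same binding function. It either lies in no body, or is *recursive*: it lies in the binder and body of one clause and occurs in no other.
- **(R3)** Equations concatenate name arguments and terms $bn(i)$, for distinct arguments that occur in no clause.

The relation $\sim$ of [12] is defined inductively. The premises for $C\,\vec t\sim C\,\vec u$ are:

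- For each clause, some $\pi$ maps the binder list of $\vec t$ to that of $\vec u$, fixes the other free atoms of the bodies in $\vec t$, and satisfies $\pi\cdot t_i\sim u_i$ for each body $i$.
- $t_i\sim_{bn}u_i$ for each non-recursive binder $bn(i)$.
- $t_i\sim u_i$ for each argument in no clause.

The auxiliary relation $\sim_{bn}$ has the same premises, with two changes. A name argument in the equation for $bn$ is not compared, and an argument occurring there as $bn'(i)$ is compared by $\sim_{bn'}$.

Two remarks relate this to the printed definition. First, [12] also requires the two sides of a clause to have equal sets of free atoms, which follows from the other conditions. Second, its description of the auxiliary relations and auxiliary free-atom functions does not mention the clauses of $C$. We take these clauses into account, as is necessary for those functions to respect $\sim$.

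**Theorem 7.1 (Conservativity).** For specifications satisfying (R1)–(R3), the relations $\sim$ and $\approx$ coincide.

*Proof.* By (R3) and induction, $bn(t)$ depends only on the shape of $t$ and consists of free occurrences. So all variables are closed.

By (R2), the free occurrences of $C\,\vec t$ are of three kinds: the entries of a body outside the links of its clause, the free occurrences of a non-recursive binder argument outside its binder list, and the free occurrences of arguments in no clause. This matches the recursive definition of free atoms in [12].

Define $\approx_{bn}$ like $\approx$, but without comparing names on $bn(t)$. All four relations imply equality of shapes. We prove ${\sim}={\approx}$ and ${\sim_{bn}}={\approx_{bn}}$ by induction on the common shape of $t=C\,\vec t$ and $u=C\,\vec u$.

Each of the relations implies that $t_i$ and $u_i$ have the same variables. For $\sim$ and $\sim_{bn}$ this follows from the induction hypothesis and Lemma 4.1(2). For the other two, the variables of the arguments are exactly the variables of $t$ that meet no binder, and the binders depend only on the shape. We may therefore assume that each binder $e$ and body $d$ has the same value in $t$ and $u$.

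By the induction hypothesis, the premise for a clause asks for a permutation that sends $t(o)$ to $u(o)$ for all entries $o$ of $e$ and $d$, and fixes the names in $d$ that are absent from $e$. By (P1), one exists exactly when the clause gives the same links in $t$ and $u$, and the two terms agree on the entries of $d$ outside these links.

Adding the remaining premises, $t\sim u$ holds exactly when every clause gives the same links and the terms agree on all free occurrences. The links determine the variables. Conversely, the links of a clause are the sets $X\cap(e\cup d)$ for the variables $X$ that meet $e$. Hence $t\sim u$ if and only if $t\approx u$.

By (R3), the only change for $\sim_{bn}$ is that names on $bn(t)$ are not compared. ∎

The other two modes identify terms of different shapes, so we treat them as quotients. For any $\kappa$ and any specification, call an equivariant congruence $\equiv$ on raw terms *admissible* if it contains $\approx$, and $\mathit{vis}(t)$ and $B_C(\vec t)$ depend only on the $\equiv$-classes of $t$ and $\vec t$.

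**Theorem 7.2.** In the quotient by an admissible congruence, the class of $t$ has support $\mathit{vis}(t)$. If the specification is stable, the quotient satisfies the plain strong induction principle.

*Proof.* The last paragraph of the proof of Theorem 4.3 applies unchanged. For induction, compose the predicate with the quotient map and apply Theorem 5.3. ∎

Given a specification from [12] that uses the modes **set** or **set+**, represent finite sets of names by lists and read all clauses as ordinary. The result is guarded. The original alpha-equivalence contains the list-mode relation, by induction on the latter: a permutation witnessing a list premise also witnesses the corresponding set and set+ premises. It is an equivariant congruence that respects free atoms and binding functions [12, Section 6]. Since $B_C$ is here the set of names in the binders, it is admissible. Theorem 7.2 therefore contains the support and induction theorems for all three modes.

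Admissible congruences are also easy to generate beyond (R1)–(R3). An *item* of $t$ is an exported variable or the singleton of a free occurrence. Its *tag* records its name, which of the two kinds it is, and which lists $bn(t)$ it meets. The *profile* of $t$ is the set of tags of its items.

**Proposition 7.3.** Suppose all clauses are ordinary and the only selectors are $[\,]$, $@$, $\cup$, $\cap$ and $-$. Let $E$ be an equivariant set of equations between raw terms of the same type and profile. Then the least congruence containing $\approx$ and $E$ is admissible.

*Proof.* We show that the profiles of the $t_i$ determine the profile of $C\,\vec t$ and the set $B_C(\vec t)$.

By induction on expressions, they determine the names in each expression. Together with $i$ and the tag of an item of $t_i$, they also determine whether that item meets the expression. They therefore determine which pairs of a clause and a name give links, and which items each link meets.

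Items with the same $i$ and tag meet the same links. If they meet any, they all belong to one variable of $C\,\vec t$. So the variables that contain links correspond to the components of a graph determined by the profiles, whose vertices are the links and the pairs $(i,\text{tag})$ that meet them. Items that meet no link keep their members and their kind. In both cases the equations determine the resulting tag, or show that the variable has become closed.

Equality of profiles is thus a congruence. It contains $\approx$ and $E$, and it preserves $\mathit{vis}$ and $B_C$. The generated congruence is contained in it, and is equivariant because its generators are. ∎

For example, take a type with one constructor $\{t_1,t_2,\dots\}$ for each small length, no clauses, and binding functions that collect from all entries. Reordering and repeating entries preserves profiles. We so obtain the support theorem and, for stable specifications, plain strong induction for terms with nested sets. This includes $\mathit{Let}$ with an unordered set of assignments, which is left for future work in [12].

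## 8 Related Work

The closest work is that of Urban and Kaliszyk [12], which builds on the treatment of single binders by Pitts [7] and Urban [11]. The step from a strong cases lemma to strong induction in Theorem 5.3 is taken from [12]. The support assumption in Theorem 5.5 is a form of Pitts's freshness condition for binders.

Describing binding by sets of occurrences, and withholding renaming from those still returned by a binding function, are ideas from Ott by Sewell et al. [8]. We use them in a language with more operations, and we do not claim that the two definitions agree in every case. Néron et al. [6] also define alpha-equivalence through positions. Exported and shadowed binders are central to Romeo by Stansifer and Wand [9]. Telescopes are available in Unbound [13], with a locally nameless representation, and in Needle & Knot [4], with de Bruijn indices. To our knowledge, none of these works characterises the specifications for which the variable convention is valid, or studies whether this is decidable.

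The most general framework for named alpha-equated datatypes that we know is due to Blanchette et al. [1], and has been implemented by van Brügge et al. [3]. We take from it the use of a regular cardinal. In that framework, the atoms bound by a constructor occupy designated positions of a functor, and a fixed relation says which kinds of recursive position lie in their scope. Our binders can instead be computed from subterms, can depend on their free atoms, and can be extended in scope by several enclosing constructors. On the other hand, [1] also covers non-well-founded terms and is mechanised.

The test in Theorem 6.2 inspects the occurrences of one atom at a time, as do the class automata of Bojańczyk and Lasota [2]. They observed that emptiness of these automata is undecidable by an encoding of two-counter machines. Theorem 6.3 turns that observation into a statement about induction principles.

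## 9 Conclusion

We have extended the support theorem for general binders to all specifications with overlapping scopes, exported binders and arbitrary selectors. Strong induction with fresh and distinctly named bound variables extends to exactly the stable ones, and these also admit definitions by recursion. Stability is automatic for guarded specifications, including telescopes, and decidable for finite Boolean ones.

The proofs have not been mechanised. We have treated one sort of atoms, well-founded terms and specifications without type parameters. For the further quotients in Section 7 we proved the support theorem and the plain induction principle. Quasi-injectivity and recursion for them depend on the chosen equations and remain to be studied.
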